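# Exact Learning of Radial Dynamical Systems with Adjacent Latent Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the reconstruction of a radial network of bi-directionally coupled linear systems from the power spectral density of a subset of its nodes. Earlier guarantees keep the latent nodes several hops apart and exclude degenerate parameter values. We remove both restrictions for stable networks. If every latent node is at least two hops from every leaf, finitely many values of the observed spectrum determine the whole tree and all of its transfer functions. Latent nodes may form arbitrarily large subtrees and arbitrarily long chains, and the inputs at non-leaf nodes may be arbitrarily correlated. The distance two is optimal. When all nodes have the same order, we recover the topology under two further conditions that let latent nodes touch the leaves. One of them needs only one more meter than there are leaves.

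## I. INTRODUCTION

Distribution feeders, thermal circuits and consensus networks are often trees in which neighbors influence each other in both directions. Their wiring may be uncertain, meters cover only part of the system, and probing is seldom permitted. This article asks how many nodes can be left unmetered if the topology is to be learned from ambient fluctuations alone.

When all nodes are observed, the topology can be found from Wiener filters or the inverse power spectral density [2], [3]. Latent nodes are well understood in tree graphical models [4] and polytrees [5], but these models have no feedback between neighbors. For static radial grids, the interior can be reconstructed if injections are measured along with voltages [6]. Non-adjacent missing nodes are treated in [7].

For radial linear dynamical systems (RLDS), Talukdar, Deka, Chertkov and Salapaka [1] obtain exact recovery under three conditions. Latent nodes must be at least four hops from each other, they must be at least three hops from the leaves, and certain entries of the inverse spectrum must not cancel. They leave the relaxation of both distances open. Doddi et al. [8] reduce the separation to three hops and allow cyclostationary inputs. Veedu et al. [9] treat general graphs when the inverse spectrum has a unique sparse plus low-rank decomposition. Tyloo [10] reconstructs consensus networks with noiseless hidden leaders of short memory, each attached to its own observed followers.

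We prove exact recovery of a stable RLDS under each of the following conditions.

- **(A)** Every latent node is at least two hops from every leaf. Here all transfer functions are recovered too.
- **(B)** All nodes have the same order, and every latent node has at least two non-leaf neighbors.
- **(C)** All nodes have the same order, every latent node has degree at least three, and the inputs are mutually uncorrelated. One leaf has an observed neighbor, and this pair is known.

No condition restricts the distance between latent nodes, and no exceptional set of parameters is excluded. Under (A), four meters determine a line network of any length, including the number of its nodes. A separation of three hops would require meters at about two thirds of them. Counterexamples show that none of the three graph thresholds can be lowered.

The main step is a test that recognizes a leaf and its neighbor from the spectrum, and thereby exposes the unknown input at that leaf. The use of stability to resolve feedback comes from closed-loop identification [11]; see [12] for networks. The later steps adapt leaf peeling [13], reconstruction from tree distances [14], and the monotonicity of variances of differences used for static grids in [15].

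Section II fixes the model and Section III develops the test. Section IV gives the recovery algorithms, Section V the counterexamples, and Section VI concludes.

## II. PRELIMINARIES

As in [1], consider

$$\sum_{k=1}^{l}a_{k,i}\frac{d^kx_i}{dt^k}=\sum_{j\ne i}b_{ij}(x_j-x_i)+p_i,\qquad i\in\mathcal V. \tag{1}$$

The *topology* is a tree $\mathcal T$ on $\mathcal V$, with $|\mathcal V|\ge2$. We have $b_{ij},b_{ji}>0$ on its edges and $b_{ij}=0$ elsewhere. Symmetry is not required. The inputs $p_i$ are zero mean and jointly wide sense stationary.

Divide equation $i$ by $\sum_jb_{ij}$ and rescale $p_i$. In the Laplace domain, (1) becomes

$$L(s)X=P,\qquad L(s)=\operatorname{diag}(Q_i(s))-(\beta_{ij}), \tag{2}$$

where $Q_i$ is a real polynomial, $Q_i(0)=1$ and $\sum_j\beta_{ij}=1$. The *order* of node $i$ is $\deg Q_i$, and the transfer function from $j$ to $i$ is $H_{ij}=\beta_{ij}/Q_i$. Put $G=L^{-1}$.

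Let $\mathcal V_o$ be the set of observed nodes, and let $G_o$ consist of the corresponding rows of $G$. The other nodes are *latent*. For $\omega\neq0$, the observed power spectral density (PSD) is

$$\Phi(\omega)=G_o(\iota\omega)\Phi_P(\omega)G_o(\iota\omega)^*. \tag{3}$$

Write $D_i$ for the $i$th diagonal entry of $\Phi_P$. The bilinear discretization used in [8] only reparametrizes the frequency axis, so our results apply to it as well.

**Assumption 1:** Every node has order between $1$ and $l$. Moreover $\det L(s)=s\,\delta_0(s)$ with $\delta_0$ Hurwitz, that is, with all roots in the open left half plane.

The root at zero is the common drift present in every system (1). It makes the increments of $x$ stationary, and we follow [1] in using (3) as the PSD.

*Remark 1:* Assumption 1 is not stated in [1]. It holds whenever $l\le2$, $a_{1,i}>0$ and $a_{2,i}\ge0$, which covers RC, consensus and damped swing networks. Indeed, on a tree a positive row scaling turns $L$ into $s^2M+sC+K$, where $M\succeq0$ and $C\succ0$ are diagonal and $K$ is a symmetric Laplacian. A null vector $x$ gives $s^2x^*Mx+s\,x^*Cx+x^*Kx=0$, so $s=0$ or $\operatorname{Re}s<0$. The root at zero is simple because $\operatorname{tr}(C\operatorname{adj}K)>0$.

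The algorithms are given $l$ and a bound $N\ge\max(l,\sum_i\deg Q_i)$. Fix any $2N$ distinct positive *test frequencies* $\omega_1,\dots,\omega_{2N}$.

**Assumption 2:** The input at each leaf is uncorrelated with all other inputs, and $\Phi$ is nonsingular at the test frequencies.

This is weaker than the requirement in [1] that $\Phi_P$ be diagonal and invertible. The input spectra are unknown and need not be rational.

*Definition 1:* (Anchor, hull) An *anchor* is an observed leaf whose neighbor is observed. The *hull* is the union of the paths between anchors.

*Definition 2:* (Recovery) To *recover* $\mathcal T$ is to output it with the correct labels on the observed nodes. The latent nodes are unlabeled, and their number is not given.

The degree of a nonzero rational function is that of its numerator minus that of its denominator. We write $d(i,j)$ for hop distance and $e_i$ for a coordinate vector. For an edge $i-j$, let $U_{i|j}$ be the component containing $i$ after the edge is deleted. Let $M^{i|j}$ be the inverse of the principal submatrix of $L$ on $U_{i|j}$, and put $\tau_{i|j}=\beta_{ij}M^{i|j}_{ii}$.

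*Lemma 2.1:* The following hold.

1) The polynomial part of $1/\tau_{i|j}$ is $Q_i/\beta_{ij}$.
2) With the convention $M^{i|j}_{ik}=0$ for $k\notin U_{i|j}$,
$$G_{ik}=\tau_{i|j}G_{jk}+M^{i|j}_{ik}. \tag{4}$$
3) No entry of $G$ vanishes identically. If $h\ne v$ lies on the path from $v$ to $c$, then $G_{vc}/G_{hc}$ depends only on $v$ and $h$. Its degree is $-\sum_i\deg Q_i<0$, where $i$ runs over the path from $v$ to $h$ with $h$ omitted.
4) $Q_cGe_c\to e_c$ as $s\to\infty$.
5) $M^{i|j}(0)$ has positive entries, and $\tau_{i|j}(0)=1$.

*Proof:* Since $\operatorname{diag}(Q_i)^{-1}L\to I$ at infinity, every principal submatrix is invertible as a rational matrix. A Schur complement gives

$$\beta_{ij}/\tau_{i|j}=Q_i-\sum_{k\sim i,\ k\ne j}\beta_{ik}\tau_{k|i},$$

where $k\sim i$ denotes adjacency. Induction on $|U_{i|j}|$ proves 1). Solving the rows of $LG=I$ indexed by $U_{i|j}$ proves 2).

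Similarly $1/G_{cc}=Q_c-\sum_{k\sim c}\beta_{ck}\tau_{k|c}$, so $Q_cG_{cc}\to1$. By (4), $G_{vc}/G_{hc}$ is the product of the factors $\tau$ along the path from $v$ to $h$. This proves 3) and 4).

The restriction of $(\beta_{ij})$ to $U_{i|j}$ has connected support. Its row sums are one, except in row $i$, where the sum is $1-\beta_{ij}$. Its Neumann series therefore converges to a positive matrix, which is $M^{i|j}(0)$. The same row sums give $M^{i|j}(0)\beta_{ij}e_i=\mathbf 1$. This proves 5). ∎

## III. LEARNING THE ANCHORS FROM THE PSD

If $c$ is an anchor with neighbor $w$, then $Q_cX_c-X_w=P_c$. Thus a filter of two observed signals returns one of the inputs. The next definition describes such a filter using only the data.

*Definition 3:* (Certificate) Let $u\ne w$ be observed. A *certificate* for $(u,w)$ is a pair $(q,g)$ with the following properties.

1) $q$ is a real polynomial with $q(0)=1$ and $1\le\deg q\le l$.
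2) $g=f/(s\delta)$, where $f$ is a real polynomial vector indexed by $\mathcal V_o$, and $\delta$ is a monic real Hurwitz polynomial of degree less than $N$.
3) $qg\to e_u$ as $s\to\infty$.
4) With $\ell=qe_u^T-e_w^T$ and $s=\iota\omega_k$,
$$\Phi\ell^*=(\ell\Phi\ell^*)\,g,\qquad k=1,\dots,2N. \tag{5}$$

For an anchor $c$ with neighbor $c^+$, put $\ell_c=Q_ce_c^T-e_{c^+}^T$ and $g_c=G_oe_c$.

*Lemma 3.1:* Let Assumptions 1 and 2 hold and let $c$ be an anchor. Then $(Q_c,g_c)$ is a certificate for $(c,c^+)$. If $(q,g)$ is any certificate for $(u,w)$, then:

1) if $u=c$, we have $w=c^+$, $q=Q_c$ and $g=g_c$;
2) if $u\ne c$, we have $G_{wc}=qG_{uc}$ identically.

*Proof:* Row $c$ of $LG=I$ reads $\ell_cG_o=e_c^T$. By Assumption 2,

$$\Phi\ell_c^*=G_o\Phi_Pe_c=D_cg_c,\qquad \ell_c\Phi\ell_c^*=D_c>0$$

at the test frequencies. This is (5). The other properties of a certificate follow from Assumption 1, Cramer's rule and Lemma 2.1(4).

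Now take any certificate and form the real rational function

$$\gamma=(\ell g_c)(\ell_cg).$$

Applying (5) to both certificates gives, at each test frequency,

$$\gamma(\iota\omega_k)=\frac{|\ell\Phi\ell_c^*|^2}{(\ell\Phi\ell^*)(\ell_c\Phi\ell_c^*)}\in\mathbb R. \tag{6}$$

We show that $\gamma$ is constant. At infinity,

$$\gamma=\Big(\frac{\ell}{q}\,Q_cg_c\Big)\Big(\frac{\ell_c}{Q_c}\,qg\Big)\longrightarrow(e_u^Te_c)^2. \tag{7}$$

At zero, the columns of $\operatorname{adj}L(0)$ lie in $\ker L(0)=\operatorname{span}\mathbf 1$, and $\ell(0)\mathbf 1=0$. Hence $\delta_0\,\ell g_c$ is a polynomial. It follows that $\gamma=\nu/\mu$ for a polynomial $\nu$ and $\mu=s\delta\delta_0$. By (7), $\deg\nu\le\deg\mu\le2N-1$.

By (6), the polynomial $\nu(s)\mu(-s)-\nu(-s)\mu(s)$ vanishes at the $4N$ points $\pm\iota\omega_k$. Its degree is at most $4N-2$, so it is zero and $\gamma$ is even.

The nonzero poles of $\gamma$ lie in the open left half plane and are symmetric under $s\mapsto-s$, so there are none. A pole at zero would be simple, which is impossible for an even function. Thus $\gamma$ is a polynomial, and (7) gives $\gamma\equiv(e_u^Te_c)^2$.

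If $u=c$, then (6) is an equality in the Cauchy–Schwarz inequality for $\Phi\succ0$. So $\ell$ and $\ell_c$ are proportional at each test frequency. Comparing their entries outside position $c$ shows that $w=c^+$ and that the factor is one. Thus $q=Q_c$ at $4N>l$ points, and so identically. By (5), $g=g_c$ at the same points. The polynomial vector $s\delta\delta_0(g-g_c)$ has degree at most $2N-2$, so $g=g_c$.

If $u\ne c$, then (6) gives $\ell g_c=\ell\Phi\ell_c^*/D_c=0$ at each test frequency. The polynomial $\delta_0\,\ell g_c$ has degree less than $2N$, so it is zero. This is assertion 2). ∎

*Lemma 3.2:* Under (A), every leaf is an anchor and the hull is $\mathcal T$. Under (B), there are at least two anchors, and each node outside the hull is an observed leaf whose neighbor is in the hull.

*Proof:* The first statement is immediate, and it covers (B) when no node is latent. Otherwise note that all leaves are observed, and delete them to obtain a tree $\mathcal T'$ with at least three nodes. A leaf of $\mathcal T'$ has exactly one non-leaf neighbor in $\mathcal T$, so it is observed. It is also adjacent to a leaf of $\mathcal T$, which is therefore an anchor. Every node of $\mathcal T'$ lies on a path between two leaves of $\mathcal T'$, and hence in the hull. ∎

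*Theorem 3.1:* Let Assumptions 1 and 2 hold, together with (A) or (B). A pair $(u,w)$ has a certificate if and only if $u$ is an anchor and $w$ is its neighbor. The certificate is then unique and equals $(Q_u,G_oe_u)$.

*Proof:* By Lemma 3.1, it remains to exclude a certificate in which $u$ is not an anchor. For such a certificate, every anchor $c$ satisfies

$$\deg(G_{wc}/G_{uc})=\deg q>0. \tag{8}$$

If a node $h$ lies on the path between two anchors, it lies on the path from $w$ to at least one of them. When $u$ is in the hull, apply this with $h=u$. Lemma 2.1(3) then contradicts (8).

Otherwise (B) holds, and $u$ is a leaf whose neighbor $h$ is in the hull. The node $h$ is latent, so $h\neq w$. Choose an anchor $c$ with $h$ on the path from $w$ to $c$. If $l_0$ is the common order, Lemma 2.1(3) gives

$$\deg(G_{wc}/G_{uc})=l_0-l_0\,d(w,h)\le0.$$

This again contradicts (8). ∎

---

**Algorithm 1** Anchor Discovery

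**Input:** $l$, $N$ and $\Phi(\omega_1),\dots,\Phi(\omega_{2N})$

**Output:** the set $\mathcal A$ of anchors, with $Q_c$ and $G_oe_c$ for $c\in\mathcal A$

1. For each ordered pair $(u,w)$ of distinct observed nodes, search for a certificate $(q,g)$.
2. If one exists, add $u$ to $\mathcal A$ and set $Q_u=q$ and $G_oe_u=g$.

---

We count operations in exact real arithmetic, allowing comparisons and the extraction of real roots of univariate polynomials.

*Lemma 3.3:* For fixed $l$, the search for a certificate takes a number of operations polynomial in $N$.

*Proof:* Enumerate $\deg q$ and $r=\deg\delta$. Property 3) forces $\deg f\le r$. Equation (5) becomes $(\ell\Phi\ell^*)f=s\delta\,\Phi\ell^*$. Its real and imaginary parts form a linear system for the coefficients of $f$ and $\delta$, whose entries are at most quadratic in the coefficients of $q$.

Suppose $q$ belongs to a certificate, and take the least possible $r$. Then $\delta$ has no factor common to all entries of $f$. Any other solution satisfies $f\tilde\delta=\tilde f\delta$ at $4N$ points, hence identically. Therefore $\delta$ divides $\tilde\delta$, and the two solutions coincide.

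We may thus require the normal equations of the system to be nonsingular. Cramer's rule expresses $f$ and $\delta$ as rational functions of at most $l$ unknowns. These functions have polynomial degree and can be computed by interpolation. Consistency of the system, property 3) and the Routh–Hurwitz criterion become polynomially many sign conditions of polynomial degree.

Given $J$ polynomials of degree at most $\Delta$ in $l$ variables, a point in each realizable sign condition can be found in $J^{l+1}\Delta^{O(l)}$ operations [16, Ch. 13]. This proves the bound. ∎

## IV. EXACT TOPOLOGY RECOVERY

### A. Latent Nodes at Least Two Hops from the Leaves

Under (A), the set $\mathcal A$ consists of all leaves. For any node $v$, put $r_v=(G_{vc})_{c\in\mathcal A}$. Algorithm 1 supplies these rows for the observed nodes.

Root $\mathcal T$ at a leaf $c_0$. For $v\ne c_0$, let $\Lambda(v)$ be the set of leaves of $\mathcal T$ in the subtree rooted at $v$. In Algorithm 2, the leaves other than $c_0$ are *ready* at the outset. A discovered non-leaf $v$ becomes ready when the sets $\Lambda(j)$ of its processed children cover $\Lambda(v)$.

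---

**Algorithm 2** Reconstruction of the Tree and its Dynamics

**Input:** the output of Algorithm 1

**Output:** $\mathcal T$ and all $Q_i$, $\beta_{ij}$

While some node $j$ is ready and unprocessed, process it as follows.

1. With $k$ running over the children of $j$, compute for its parent $v$
$$\beta_{jv}=1-\sum_k\beta_{jk},\qquad r_v=\frac{Q_jr_j-\sum_k\beta_{jk}r_k-(\mathbb 1_{j=c})_{c\in\mathcal A}}{\beta_{jv}}.$$
2. Identify $v$ with the observed or previously discovered node that has this row. If there is none, create a latent node. Add the edge $j-v$.
3. Pick $c\in\Lambda(j)$ and let $R$ be the polynomial part of $G_{jc}/G_{vc}$. Set $\beta_{vj}=1/R(0)$ and $Q_v=R/R(0)$.
4. If $v\ne c_0$, put $\rho(x)=\deg(G_{xc}/G_{xc_0})$ and set $\Lambda(v)=\{c'\in\mathcal A:\rho(c')\ge\rho(v)\}$.

---

*Theorem 4.1:* Consider an RLDS satisfying Assumptions 1 and 2 in which every latent node is at least two hops from every leaf. From $\Phi$ at the $2N$ test frequencies, Algorithms 1 and 2 recover $\mathcal T$ and every $H_{ij}$, including those between latent nodes. For fixed $l$, they use polynomially many operations in $N$.

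*Proof:* By Theorem 3.1 and Lemma 3.2, the input to Algorithm 2 is correct. We argue by induction on the number of processed nodes.

The sets $\Lambda(k)$ of the children of a non-leaf $j$ are nonempty and partition $\Lambda(j)$. So $j$ is ready exactly when all its children have been processed. At that point all quantities on the right sides in step 1 are known. The two formulas are the normalization of $(\beta_{ij})$ and row $j$ of $LG=I$.

Distinct nodes $h,v$ have distinct rows. Indeed, there is a leaf $c$ with $h$ on the path from $v$ to $c$, and then $\deg(G_{vc}/G_{hc})<0$. This justifies step 2.

In step 3, (4) gives $G_{jc}/G_{vc}=1/\tau_{v|j}$. Thus $R=Q_v/\beta_{vj}$ by Lemma 2.1(1), and $Q_v(0)=1$ fixes the scale.

In step 4, $v$ lies on the path from $c$ to $c_0$. By Lemma 2.1(3), $\rho(x)$ is unchanged when $x$ is replaced by the nearest node of this path. By the same lemma, $\rho$ strictly decreases along the path toward $c_0$. Hence $\rho(c')\ge\rho(v)$ exactly when $c'$ descends from $v$.

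A deepest unprocessed non-root node is always ready, so every non-root node is eventually processed. Every edge and coefficient is then known. There are fewer than $N$ iterations. All entries of $G$ have the common denominator $\det L$, of degree at most $N$, so each iteration has polynomial cost. Lemma 3.3 covers Algorithm 1. ∎

*Remark 2:* The bounds $l$ and $N$ are needed only to run the algorithms. Suppose two systems satisfy (A) and Assumption 1, and have leaf inputs as in Assumption 2. If their observed spectra agree and are nonsingular on some interval, they have the same topology and transfer functions. To see this, choose $l$ and $N$ large enough for both.

### B. Latent Nodes Adjacent to Leaves

A common order turns degrees into hop distances. Latent nodes may then carry leaves, as do the unmetered junctions along a feeder.

*Theorem 4.2:* Under Assumptions 1 and 2 and condition (B), $\mathcal T$ can be recovered from $\Phi$ at the test frequencies. For fixed $l$, polynomially many operations suffice.

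*Proof:* Algorithm 1 yields the anchors, the common order $l_0$ and the columns $G_oe_c$. By Lemma 2.1,

$$\deg G_{vc}=-l_0\,(d(v,c)+1). \tag{9}$$

So all distances from observed nodes to anchors are known. The distance from an observed node $v$ to the path between anchors $c,c'$ is

$$\eta=\tfrac12\big(d(v,c)+d(v,c')-d(c,c')\big),$$

and the nearest node of that path is $d(v,c)-\eta$ hops from $c$.

Start with the path between two anchors. For each further anchor, minimize $\eta$ over pairs of anchors already placed, and attach a path of length $\eta$ at the resulting node. This builds the hull. By Lemma 3.2, the hull contains all latent nodes, and each remaining observed node has minimum $\eta$ equal to zero or one. In the first case it labels a node of the hull. In the second it is attached to the hull as a leaf. ∎

### C. One Meter More than the Leaves

Under (C) there may be just one anchor $c$. Root $\mathcal T$ there. Lemma 3.1 makes no assumption on the placement of latent nodes, so the known pair $(c,c^+)$ has a unique certificate. It supplies

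$$t_v=G_{vc}/G_{cc}$$

for every observed $v$, and (9) supplies the depth of $v$. It remains to decide which nodes share a parent. For observed $a,b$ and a frequency $\omega_0$, define

$$\phi(a,b)=\frac{\Phi_{aa}}{|t_a|^2}+\frac{\Phi_{bb}}{|t_b|^2}-2\operatorname{Re}\frac{\Phi_{ab}}{t_a\overline{t_b}}. \tag{10}$$

In what follows a node counts as its own ancestor and descendant.

*Lemma 4.1:* There is $\omega_*>0$, depending only on $L$ and $c$, with the following property. Let $0<\omega_0<\omega_*$, let $\Phi_P(\omega_0)$ be diagonal, and let $D_a(\omega_0)>0$ for observed $a$. Then there are numbers $W(a,h)\geq 0$, for observed $a$ and ancestors $h$ of $a$, such that:

1) $W(a,a)=0$, and $W(a,h)$ strictly increases as $h$ moves toward the root;
2) $\phi(a,b)=W(a,h)+W(b,h)$, where $h$ is the lowest common ancestor of $a$ and $b$.

*Proof:* Define $t_v$ by the same formula for all nodes. If $i$ has parent $j$, then $t_i=\tau_{i|j}t_j$, and (4) gives

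$$\frac{G_{ik}}{t_i}-\frac{G_{jk}}{t_j}=z_{ik},\qquad z_{ik}:=\frac{M^{i|j}_{ik}}{t_i}. \tag{11}$$

The function $z_{ik}$ is zero unless $k$ descends from $i$. In that case $z_{ik}(0)>0$ by Lemma 2.1(5). Choose $\omega_*$ so that, for $0<\omega<\omega_*$, all $t_v(\iota\omega)$ are finite and nonzero and all these $z_{ik}(\iota\omega)$ lie in the sector $\operatorname{Re}z>|\operatorname{Im}z|$. Put

$$W(a,h)=\sum_kD_k\Big|\sum_iz_{ik}\Big|^2,$$

evaluated at $\omega_0$, where $i$ runs over the path from $a$ to $h$ with $h$ omitted.

The sector is closed under addition, and any two of its elements have positive real inner product. So extending the path cannot decrease any term of $W$, and it strictly increases the term $k=a$. This proves 1).

By (3), $\phi(a,b)=\sum_kD_k|G_{ak}/t_a-G_{bk}/t_b|^2$. Sum (11) along the paths from $a$ and from $b$ to $h$. As functions of $k$, the two sums have disjoint supports. This proves 2). ∎

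---

**Algorithm 3** Recovery Level by Level

**Input:** the depths of the observed nodes and the numbers (10)

**Output:** $\mathcal T$

Start with the observed nodes of greatest depth. Each node $i$ carries an observed descendant $a_i$, with $a_i=i$ when $i$ is observed. Repeat the following until the root is reached.

1. Let $I$ be the current level, and let $O$ be the set of observed nodes one level closer to the root.
2. Set $C_{ij}=\phi(a_i,a_j)/2$ for distinct $i,j\in I$. Set $C_{ii}=\min_{w\in O}\phi(a_i,w)$, or $+\infty$ if $O$ is empty.
3. Call a permutation $\sigma$ of $I$ optimal if it minimizes $\sum_iC_{i\sigma(i)}$. Declare $i\ne j$ siblings if some optimal $\sigma$ has $\sigma(i)=j$.
4. If some optimal $\sigma$ fixes $i$, attach $i$ to the node $w\in O$ attaining $C_{ii}$.
5. Give each remaining class of siblings a new latent parent, carrying the observed descendant of any one child. These parents and $O$ form the next level.

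---

*Theorem 4.3:* Let Assumptions 1 and 2 and condition (C) hold. Let $0<\omega_0<\omega_*$, and let the inputs at the observed nodes have positive spectra at $\omega_0$. Then $\mathcal T$ can be recovered from $\Phi$ at $\omega_0$ and the test frequencies. For fixed $l$, polynomially many operations suffice.

*Proof:* We have seen how to obtain the input of Algorithm 3. Every latent node has at least two children, so the deepest level is entirely observed. Suppose that the current level $I$ is correct. Write $\pi(i)$ for the parent of $i$, and put $W_i=W(a_i,\pi(i))$.

For $i\neq j$, the lowest common ancestor of $a_i$ and $a_j$ is their level's common parent $\pi(i)=\pi(j)$ if $i,j$ are siblings. Otherwise it is a proper ancestor of both $\pi(i)$ and $\pi(j)$. By Lemma 4.1,

$$C_{ij}\ge(W_i+W_j)/2,$$

with equality exactly for siblings. Likewise $\phi(a_i,w)\ge W_i$ for $w\in O$, with equality exactly when $w=\pi(i)$.

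Every permutation therefore costs at least $\sum_iW_i$. Equality holds exactly when each moved node goes to a sibling and each fixed node has an observed parent.

This bound is attained. Permute each class of at least two siblings cyclically, and fix the singleton classes, whose parents must be observed. The cycle in a class can be chosen to send any given node to any given sibling. A class with an observed parent can instead be fixed pointwise. Steps 3 and 4 are therefore correct. Every latent node in the next level has children in $I$, so step 5 finds all of them.

Each test in steps 3 and 4 is an assignment problem with one prescribed entry, which the Hungarian method solves in polynomially many operations. ∎

## V. RESULTS ON OPTIMALITY

In both constructions below, every node has $Q_i=Q=1+s$, and the inputs are mutually uncorrelated with positive spectra. Assumptions 1 and 2 thus hold. The first construction completes the answer to the question left open in [1].

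*Theorem 5.1:* Fix integers $\alpha\ge1$ and $\kappa\ge0$. Consider the RLDS satisfying Assumptions 1 and 2 whose latent nodes are at least $\alpha$ hops from each other and at least $\kappa$ hops from every leaf. The observed PSD determines the topology throughout this class if and only if $\kappa\ge2$.

*Proof:* Sufficiency is Theorem 4.1. For necessity, compare the edge $a-b$ with the path $a-h-b$, where $h$ is latent and $\beta_{ha}=\beta_{hb}=1/2$. Both belong to the class when $\kappa\le1$.

Give both inputs of the edge a positive spectrum $D$. On the path take

$$D_a=D_b=\frac{\omega^2+1}{\omega^2+4}D,\qquad D_h=\frac{3(2\omega^2+5)}{2(\omega^2+4)}D.$$

In both systems, $x_a+x_b$ and $x_a-x_b$ are uncorrelated. For the edge their spectra are $2D/\omega^2$ and $2D/(\omega^2+4)$. For the path they are

$$\frac{4D_h+2(\omega^2+1)D_a}{\omega^2(\omega^2+4)}=\frac{2D}{\omega^2},\qquad \frac{2D_a}{\omega^2+1}=\frac{2D}{\omega^2+4}.$$

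The observed spectra therefore agree at every nonzero frequency. ∎

The obstruction persists in large networks, even when all but two leaves are anchors.

*Theorem 5.2:* Take any fully observed tree $\mathcal T_0$ with at least two nodes. At one of its nodes $r$, attach a path $r-1-2-3-4$. Complete it in two ways:

- in $\mathcal T$, add the edges $4-5$, $5-a$ and $5-b$;
- in $\tilde{\mathcal T}$, add the paths $4-5'-a$ and $4-5''-b$.

Among the new nodes, only $a$ and $b$ are observed. There are systems on these two trees whose observed spectra agree at every nonzero frequency.

*Proof:* Use the same weights and input spectra at the nodes of $\mathcal T_0$ in both systems. Each latent node gives weight $1/2$ to its neighbor toward $r$, and divides the other $1/2$ equally among its remaining neighbors.

In $\tilde{\mathcal T}$, give unit input spectra to $5',5'',a,b$. In $\mathcal T$, take $D_5=1$ and

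$$D_a=D_b=\frac{|Q|^2(1+|Q|^2)}{|Q^2-1/2|^2}.$$

In both systems $x_a-x_b$ then has spectrum $2(1+|Q|^2)/|Q^2-1/2|^2$. By symmetry, it is uncorrelated with $x_6:=(x_a+x_b)/2$ and with the states on $\mathcal T_0$.

In $\tilde{\mathcal T}$, put $x_5=(x_{5'}+x_{5''})/2$. After averaging, both systems have the same equations, those of $\mathcal T_0$ with the path $r-1-\cdots-6$ attached. Let $D_k$ and $\tilde D_k$ be the input spectra in the two averaged systems. Let $y_k$ be the response of $(x_{\mathcal T_0},x_6)$ to the input at $k$. Columns $2,\dots,5$ of $GL=I$ give

$$2Qy_k=y_{k-1}+y_{k+1}\quad(k=2,3,4),\qquad 2Qy_5=y_4+2y_6.$$

Hence $y_k=[y_2\ y_3]v_k$ for $k=1,\dots,6$ and polynomial vectors $v_k$, with

$$v_1=\binom{2Q}{-1},\quad v_2=\binom10,\quad v_3=\binom01,\quad v_4=\binom{-1}{2Q}.$$

For $\omega\ne0$, the numbers $Q$ and $\overline Q$ are linearly independent over $\mathbb R$. So $v_1v_1^*,\dots,v_4v_4^*$ form a real basis of the Hermitian $2\times2$ matrices. There are therefore real even functions $\lambda_k$, continuous for $\omega\ne0$, with

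$$\sum_{k=5}^6(D_k-\tilde D_k)v_kv_k^*=\sum_{k=1}^4\lambda_kv_kv_k^*.$$

For $k\le4$, choose the positive spectra $D_k=1+|\lambda_k|$ and $\tilde D_k=D_k+\lambda_k$. Then $\sum_{k=1}^6(D_k-\tilde D_k)y_ky_k^*=0$, and the observed spectra agree. Finally, multiplying all input spectra by a suitable common positive even function makes them integrable and preserves the equality. ∎

In these two trees all leaves are observed, all orders are equal, and $\mathcal T_0$ contains a common anchor that may be disclosed. Every latent node has degree at least two and at least one non-leaf neighbor. Thus "two hops" in (A), "two non-leaf neighbors" in (B) and "degree three" in (C) are each optimal.

*Remark 3:* For recovery of the transfer functions, the number of frequencies in Theorem 4.1 is optimal up to a constant factor. Take a line of $N\ge4$ nodes with two meters at each end, and fix its weights and input spectra. Let $Q_i=1+\theta_is$ with $\theta_i>0$. Recovery from $K$ fixed frequencies gives a continuous injection of an open subset of $\mathbb R^N$ into $\mathbb R^{16K}$. Invariance of domain forces $K\ge N/16$.

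## VI. CONCLUSION

Exact recovery of a stable RLDS needs no separation between latent nodes and no genericity. Meters at the leaves and their neighbors determine the entire tree and its transfer functions, and this distance from the leaves is optimal. With a common order, uncorrelated inputs and latent nodes of degree at least three, the leaves and one known neighbor suffice for the topology.

As in [1], the guarantees concern exact spectra. We give no bound on the record length needed when the spectrum is estimated, and long latent chains should be expected to be poorly conditioned. Such bounds remain open, as does the question of whether the additional meter in Theorem 4.3 can be removed.
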